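# On Gross Substitutes and Production: A Saving of Exactly Two Dimensions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In 1967 Scarf [15] gave an algorithm that approximates equilibrium prices when demand is an arbitrary continuous function and production is described by a list of activities. His case for a fixed point method rested partly on the remark that price adjustment may be unstable without an assumption such as gross substitutability. This paper asks how much could be gained by granting that assumption while leaving the technology general. In the senses made precise below, the gain is two dimensions. An economy with $n$ commodities behaves like an arbitrary fixed point problem in $n-3$ variables, instead of $n-1$.

Let $\xi(\pi)$ be market demand at the positive price vector $\pi$, let $w$ be the initial stock, and put $z=\xi-w$. We assume that $z$ is continuous, is homogeneous of degree zero, and satisfies Walras's law $\pi\cdot z(\pi)=0$. Write $S$ for the positive vectors whose coordinates sum to one, $\mathbf 1$ for the vector of ones, and $|\cdot|$ for Euclidean length.

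A *technology* is a closed convex cone $Y$ containing the disposal activities $-e_1,\dots,-e_n$. It is *finite* if, as in [15], finitely many activities generate it. Put
$$K=\{\pi\in S:\ \pi\cdot a\le 0\text{ for all }a\in Y\}.$$
An *equilibrium price* is a vector $\pi\in K$ with $z(\pi)\in Y$. An *$(\varepsilon,\delta)$-equilibrium* is a pair $\pi\in S$, $\zeta\in Y$ with
$$|z(\pi)-\zeta|\le\varepsilon,\qquad \pi\cdot a\le\delta|a|\ \text{ for all }a\in Y,\qquad \pi\cdot\zeta\ge-\delta .$$
When $\delta=0$, so that profit is maximized exactly, we call it an *$\varepsilon$-equilibrium*.

*Gross substitutability* means that $z_i$ is strictly increasing in $\pi_j$ for $j\ne i$. For computation we need a quantitative version. An economy is *$\kappa$-uniform* if
$$t/\kappa\ \le\ \pi_i\,[\,z_i(\pi+te_j)-z_i(\pi)\,]\ \le\ \kappa t\qquad(i\ne j,\ t>0)\tag{1}$$
and $K$ contains a vector with all coordinates at least $1/\kappa$. Cobb–Douglas consumers with positive budget shares satisfy (1) for some $\kappa$ whenever $w$ is positive.

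An algorithm is given $Y$ and learns about demand by evaluating $z$. Only these evaluations are counted, and $n$ and $\kappa$ are held fixed. There are three results.

1. For $n\ge5$ and sufficiently large $\kappa$, finding an $\varepsilon$-equilibrium of a $\kappa$-uniform economy takes $\Theta(\varepsilon^{-(n-4)})$ evaluations in the worst case. The upper bound is deterministic and uniform over technologies. The lower bound holds for randomized algorithms and with only one produced commodity. Its technology is either one fixed cone with a continuum of activities, or a finite list of $O(\varepsilon^{-\lceil (n-3)/2\rceil})$ activities.

2. For $n\ge4$, a nonempty compact metric space is homeomorphic to the set of equilibrium prices of an economy with gross substitutability if and only if it embeds in $\mathbb R^{n-3}$. Here the technology need not be finite.

3. For $n\ge5$ and sufficiently large $\kappa$, any method of finding the primitive set of Scarf's main theorem, on the grid with denominator $D$, needs $\Omega(D^{n-4})$ evaluations on $\kappa$-uniform economies. The technology is finite, depends on $D$, and has one output.

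If profits may also be in error by $\delta$, the lower bound in the first result becomes $\Omega((\varepsilon+\sqrt\delta)^{-(n-4)})$. It is shown to be sharp only for $\delta=O(\varepsilon^2)$.

Without production, gross substitutability gives uniqueness and stability [1], and permits computation in time polynomial in the number of digits of accuracy [5]. At the other extreme, a Lipschitz fixed point problem in $n-1$ variables takes $\Theta(\varepsilon^{-(n-2)})$ evaluations, by the work of Hirsch, Papadimitriou and Vavasis [8], Chen and Deng [3], and Chen and Teng [4]. Papadimitriou and Yannakakis [14] proved lower bounds of this kind for price adjustment with unrestricted demand. Mas-Colell [12] showed that unrestricted demand allows any nonempty compact subset of $S$ as the set of equilibrium prices. Garg and Vazirani [7] treat the complexity of explicitly given piecewise linear markets with production.

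The closest work concerns uniqueness, and is surveyed in [13]. Kehoe and Mas-Colell [11] proved that gross substitutability implies the weak axiom of revealed preference when there are three commodities. Kehoe [9, 10] showed that this fails with four, and gave a production economy with Cobb–Douglas consumers and three equilibria. These findings correspond to the cases $n-3=0$ and $n-3=1$ of the dimension count established here. I know of no published determination of either the possible equilibrium sets or the number of evaluations for general $n$.

Sections 2 and 3 place an arbitrary fixed point problem inside an economy with gross substitutes. Section 4 shows that two dimensions can always be removed. The lower bounds and the examples of equilibrium sets are collected in Section 5.

## 2. Preparing the Construction

Fix $n\ge4$ and $1\le d\le n-3$, and put $r=n-1-d\ge2$. The principal case is $d=n-3$. Smaller values of $d$ will economize on activities.

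The plan is to find a Cobb–Douglas economy whose excess demand, in $d$ directions, is to first order the gradient of a convex function. A curved technology can then cancel this gradient. What remains is governed by a perturbation of demand too small to disturb gross substitutability.

Let
$$V=\Big\{x\in\mathbb R^n:\ \sum_i x_i=\sum_i i\,x_i=0\Big\}.$$

**Lemma 1.** *There is a positive matrix $M$, with Perron root $\lambda$ and eigenvector $\pi^*\in S$, such that $J=M-\lambda I$ and $z^*=-J^{\mathsf T}\pi^*$ have the following properties. The bilinear form $x\cdot Jx'$ is symmetric and positive definite on $V$, and $z_1^*>0>z_i^*$ for all $i\ge2$.*

*Proof.* Let $T_{ij}=(j-i)_+^3$, where $t_+=\max(t,0)$. For $x\in V$ put
$$\sigma_x(t)=\sum_i x_i(t-i)_+=\sum_i x_i(i-t)_+ .$$
The two sums agree because $\sum_i x_i(t-i)=0$. Since $\int(t-i)_+(j-t)_+\,dt=T_{ij}/6$, we have
$$x\cdot Tx'=6\int\sigma_x(t)\,\sigma_{x'}(t)\,dt\qquad(x,x'\in V).$$
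This form is symmetric. It is positive definite because the slope of $\sigma_x$ jumps by $x_i$ at $i$.

Take $M=T+\theta\mathbf 1\mathbf 1^{\mathsf T}$ and let $\theta$ decrease to zero. As $T$ is nilpotent, $\lambda\to0$. On $V$ we have $x\cdot Jx'=x\cdot Tx'-\lambda\,x\cdot x'$, which gives the first property for small $\theta$.

Every limit point of $\pi^*$ is a nonnegative null vector of $T$, and the first row of $T$ forces it to be $e_1$. Hence $z^*\to-(0,1,8,\dots,(n-1)^3)$, and $z_i^*<0$ for $i\ge2$ when $\theta$ is small. Finally, $\pi^*\cdot z^*=0$ gives $z_1^*>0$. ∎

The integral identity is classical in the theory of cubic splines. A related fact, that a symmetric nonnegative matrix with zero diagonal can have only two nonpositive eigenvalues, is due to Charles, Farber, Johnson and Kennedy-Shaffer [2].

**The basic economy.** Put $\Gamma_{ij}=\pi_i^*M_{ij}$ and $w_j=\sum_i\Gamma_{ij}$. Let consumer $j$ own $w_j$ units of commodity $j$ and spend the share $\Gamma_{ij}/w_j$ of income on commodity $i$. Excess demand is
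$$z_i^0(\pi)=\pi_i^*\,(M\pi)_i/\pi_i-w_i .$$
At $\pi^*$ its value is $z^*$ and its Jacobian is $J$.

The vectors of $V$ orthogonal to $z^*$ form a space of dimension at least $n-3$. Choose $b_1,\dots,b_d$ in it, orthonormal for the form of Lemma 1, and put $u_k=J^{\mathsf T}b_k$. Then $u_k\cdot\pi^*=0$, and $u_k\cdot b_l$ is one if $k=l$ and zero otherwise.

The orthogonal complement of $\pi^*,b_1,\dots,b_d$ has dimension $r$ and contains $z^*$. Choose a basis $a_1,\dots,a_r$ of it with sum $z^*$, each member so close to $z^*/r$ that it has the signs of $z^*$.

The vectors $u_k$, $a_\alpha$ and $\mathbf 1$ form a basis of $\mathbb R^n$, as one sees by multiplying a linear relation first by $\pi^*$ and then by the $b_l$. Thus
$$y_k=u_k\cdot\pi,\qquad s_\alpha=a_\alpha\cdot\pi$$
are affine coordinates on the hyperplane of $S$, with origin $\pi^*$.

For a commodity vector $\zeta$, let $P_k(\zeta)$ and $Q_\alpha(\zeta)$ be its coefficients on $u_k$ and $a_\alpha$. In particular, $P_k(\zeta)=b_k\cdot\zeta$. A change of prices within the hyperplane changes the value of $\zeta$ by $P\cdot\Delta y+Q\cdot\Delta s$. Writing $P^0,Q^0$ for the coefficients of $z^0(\pi)$, Taylor's formula gives
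$$P_k^0=y_k+O(|\pi-\pi^*|^2),\qquad Q^0_\alpha=1+O(|\pi-\pi^*|).\tag{2}$$

**The technology.** Fix $\gamma>0$ so small that $a_\alpha+\sum_k v_ku_k-t\mathbf 1$ has the signs of $z^*$ whenever $|v_k|\le\gamma$ and $0\le t\le\gamma$. The last parameter is a small number $\rho>0$. *In Sections 2 and 3, constants implied by $O(\cdot)$ do not depend on $\rho$, nor on the mesh $h$ and the field $G$ introduced below.*

Let $h$ be zero, or $\rho$ divided by a positive integer. Let $H$ consist of $\pm\gamma$ and the multiples of $h$ in $[-\rho,\rho]$; when $h=0$, take the whole interval together with $\pm\gamma$. Define
$$\psi(v)=v^2/2\quad(|v|\le\rho),\qquad\psi(\pm\gamma)=\gamma\rho-\rho^2/2,\qquad f(t)=\max_{v\in H}\,[vt-\psi(v)].$$
The function $f$ is nonnegative, has Lipschitz constant $\gamma$, and satisfies
$$\begin{aligned}t^2/2-h^2\le f(t)&\le t^2/2&&(|t|\le\rho),\\ f(t)&=\rho^2/2+\gamma(|t|-\rho)&&(|t|\ge\rho).\end{aligned}\tag{3}$$

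Divide $\{1,\dots,d\}$ into groups $I_1,\dots,I_r$, possibly empty, of size at most $\lceil d/r\rceil$. Let $\alpha(k)$ be the group containing $k$. The technology $Y_h$ is generated by disposal, by the *main activities*
$$a(\alpha,v)=a_\alpha+\sum_{k\in I_\alpha}\big(v_ku_k-\psi(v_k)\mathbf 1\big),\qquad v_k\in H,$$
and by the *conversions*
$$e_1/\pi_1^*-(1+\sqrt\rho)\,e_i/\pi_i^*,\qquad i=2,\dots,n.$$
Only the first commodity is produced. For $h>0$ there are $O(h^{-\lceil d/r\rceil})$ activities.

No activity makes a profit at $\pi^*$. If the first price is then halved, all activities make losses bounded away from zero. It follows that $Y_h$ is closed, and that total activity levels are bounded when $w+\zeta\ge0$. The latter is the boundedness assumption of [15].

The largest profit in group $\alpha$ is
$$s_\alpha+\sum_{k\in I_\alpha}f(y_k).\tag{4}$$
At distance $O(\rho)$ from $\pi^*$, prices are positive and conversions make losses, provided $\rho$ is small. Such a price vector therefore belongs to $K$ exactly when (4) is nonpositive for every $\alpha$.

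**The demand.** Let $X=[-1,1]^d$. Call a field $G:\mathbb R^d\to\mathbb R^d$ *admissible* if its length and its Lipschitz constant are at most $2d$, and $x+G(x)\in X$ for $x\in X$. Its zeros in $X$ are the fixed points of $x\mapsto x+G(x)$.

Fix a smooth function $\chi$ equal to one on $[0,1]$ and to zero on $[4,\infty)$. Define, on $S$,
$$z(\pi)=z^0(\pi)+\chi\!\left(\frac{|\pi-\pi^*|^2}{\rho}\right)\sum_k\Big[Q^0_{\alpha(k)}\big(y_k+\rho^2G_k(y/\rho)\big)-P_k^0\Big](u_k-y_k\mathbf 1),\tag{5}$$
and extend by homogeneity. Walras's law holds because $\pi\cdot(u_k-y_k\mathbf 1)=0$.

Where $|\pi-\pi^*|\le2\sqrt\rho$, the bracket is $O(\rho)$ and has Lipschitz constant $O(\sqrt\rho)$, by (2) and the smoothness of $z^0$. The cutoff has Lipschitz constant $O(1/\sqrt\rho)$. So the whole added term is $O(\rho)$ and has Lipschitz constant $O(\sqrt\rho)$.

The middle expression in (1) is therefore $(\Gamma_{ij}+O(\sqrt\rho))\,t$. For small $\rho$, demand remains positive and the economy is $\kappa$-uniform, with $\kappa$ depending only on $n$. Moreover, for $|\pi-\pi^*|\le\sqrt\rho$ the coefficients of $z(\pi)$ satisfy
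$$P_k=Q_{\alpha(k)}\big(y_k+\rho^2G_k(y/\rho)\big),\qquad \tfrac12\le Q_\alpha\le2.\tag{6}$$

The model requires only market demand, but (5) can also be divided among $n$ consumers, each satisfying gross substitutability and the strong axiom of revealed preference. For small fixed $\theta>0$, the matrix $B=\Gamma(I+\theta\mathbf 1\mathbf 1^{\mathsf T})^{-1}$ is positive. Let $\beta_j$ be its column sums. Cobb–Douglas consumers with endowments $\beta_j(e_j+\theta\mathbf 1)$ and shares $B_{ij}/\beta_j$ again generate $z^0$.

Their excess demands $z^j(\pi)$ span $\pi^\perp$ near $\pi^*$. This follows by continuity from the case $\theta=0$, since $\Gamma-\operatorname{diag}(w)$ has rank $n-1$. So (5) equals $\sum_j(1+c_j)z^j$, where the functions $c_j$ vanish away from $\pi^*$, are $O(\rho)$, and have Lipschitz constants $O(\sqrt\rho)$. Each summand retains positive consumption and gross substitutability. As in Debreu's decomposition [6], multiplication by a positive function leaves the revealed preference relation $\pi\cdot z^j(\pi')\le0$ unchanged.

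## 3. The Main Theorem

For $\pi\in S$, let $x(\pi)$ be the point of $X$ nearest to $y/\rho$. This map does not depend on $G$, and one evaluation of (5) requires one evaluation of $G$.

**Theorem 1.** *For every sufficiently small $\rho$ there is a constant $C$ such that the following statements hold for every admissible $G$, in the economy with excess demand (5) and technology $Y_h$.*

*(a) If $(\pi,\zeta)$ is an $(\varepsilon,\delta)$-equilibrium with $\varepsilon,\delta\le\rho$, then $|G(x(\pi))|\le C(\varepsilon+\sqrt\delta+h)$.*

*(b) If $h=0$, then $\pi\mapsto x(\pi)$ is a homeomorphism from the set of equilibrium prices onto the set of zeros of $G$ in $X$.*

*Proof.* We first locate $\pi$, and then compare it with a nearby price vector in $K$.

*Step 1: $|\pi-\pi^*|=O(\sqrt\rho)$.* Put $\tau_i=\pi_i/\pi_i^*$. The conversions earn at most $O(\delta)$, so $\tau_i-\tau_1\ge-O(\sqrt\rho)$ for all $i$.

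Suppose that the largest ratio is $\tau_j$ with $j\ne1$. The vector $\pi/\tau_j$ is at most $\pi^*$, with equality in coordinate $j$. Gross substitutability gives $z_j(\pi)\le z_j(\pi^*)=z_j^*+O(\rho)$, and therefore $\zeta_j\le z_j^*/2<0$. Since $\pi^*\cdot\zeta\le0$,
$$-\delta\le\pi\cdot\zeta-\tau_1\,\pi^*\cdot\zeta=\sum_{i\ge2}(\tau_i-\tau_1)\,\pi_i^*\zeta_i .$$
For $i\ge2$ we have $-w_i-\varepsilon\le\zeta_i\le0$, so each term is at most $O(\sqrt\rho)$. The $j$th term is then at least $-O(\sqrt\rho)$, and $\tau_j-\tau_1=O(\sqrt\rho)$.

In all cases the ratios differ by $O(\sqrt\rho)$. As $\sum_i\tau_i\pi_i^*=1$, the claim follows.

*Step 2: $|\pi-\pi^*|=O(\rho)$.* We now have $z(\pi)=z^*+O(\sqrt\rho)$. By Walras's law,
$$\varepsilon\ge\pi^*\cdot z(\pi)=(\pi^*-\pi)\cdot z(\pi)=-\sum_\alpha s_\alpha+O(\rho).$$
On the other hand, each expression (4) is at most $O(\rho)$, and $f\ge0$. Hence every $s_\alpha$ and every $f(y_k)$ is $O(\rho)$. By (3), so is every $y_k$. In particular, (6) applies at $\pi$.

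*Step 3: the comparison.* Put
$$x=x(\pi),\qquad p=y-\rho x,\qquad g=\rho^2G(x),\qquad y'=\rho x+g,\qquad t=y'-y=g-p.$$
The point $y'/\rho$ lies between $x$ and $x+G(x)$, and so belongs to $X$. Let $C_1$ bound the lengths of the main activities. Let $q$ be the price vector with coordinates $y'$ and
$$s'_\alpha=s_\alpha-\sum_{k\in I_\alpha}\big(f(y_k')-f(y_k)\big)-C_1\delta .$$
Then (4) is nonpositive at $q$, and $|q-\pi|=O(|t|+\delta)=O(\rho)$. Thus $q\in K$, and $\zeta\cdot(q-\pi)\le\delta$. Replacing $\zeta$ by $z(\pi)$ and using (6), we obtain
$$\sum_kQ_{\alpha(k)}\Big[\big(y_k+\rho^2G_k(y/\rho)\big)t_k-f(y_k')+f(y_k)\Big]\le O(\varepsilon|t|+\delta).\tag{7}$$

We have $\rho^2G(y/\rho)=g+O(\rho|p|)$, and (3) gives
$$f(y'_k)\le(y_k+t_k)^2/2,\qquad f(y_k)\ge y_k^2/2+p_k^2-h^2 .$$
The last inequality is immediate if $|y_k|\le\rho$, when $p_k=0$. Otherwise $f(y_k)-y_k^2/2=|p_k|\,\big(\gamma-(|y_k|+\rho)/2\big)$, which is at least $p_k^2$ by Step 2.

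Since $g_kt_k-t_k^2/2=(g_k^2-p_k^2)/2$, the bracket in (7) is at least
$$\tfrac12(g_k^2+p_k^2)-h^2-O(\rho\,|p|\,|t|).$$
With $m=(|g|^2+|p|^2)^{1/2}$ this gives $m^2\le O(\rho m^2+\varepsilon m+\delta+h^2)$. For small $\rho$ we conclude that $m=O(\varepsilon+\sqrt\delta+h)$. As $|G(x)|\le m/\rho^2$, part (a) follows.

*Step 4: exact equilibria.* Let $h=0$ and let $\pi$ be an equilibrium price. Step 3 gives $G(x)=0$ and $y=\rho x$. If (4) were negative, we could raise $s_\alpha$ within $K$ and give $z(\pi)$ a positive value, contrary to $z(\pi)\in Y_0$. Hence
$$y=\rho x,\qquad s_\alpha=-\tfrac12\sum_{k\in I_\alpha}y_k^2 .\tag{8}$$

Conversely, let $x\in X$ be a zero of $G$ and define $\pi$ by (8). Then $\pi\in K$. By (6), the vectors $z(\pi)$ and $\sum_\alpha Q_\alpha\,a\big(\alpha,(y_k)_{k\in I_\alpha}\big)$ have the same coefficients $P$ and $Q$, so they differ by a multiple of $\mathbf 1$. Both have value zero at $\pi$, so they are equal, and $\pi$ is an equilibrium price. Formula (8) is the required continuous inverse. ∎

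## 4. An Algorithm with the Matching Bound

We now show that two dimensions can always be removed.

**Theorem 2.** *Let $n\ge5$ and $0<\varepsilon\le1$. A deterministic algorithm finds an $\varepsilon$-equilibrium of any $\kappa$-uniform economy with at most $C\varepsilon^{-(n-4)}$ evaluations of demand, where $C$ depends only on $n$ and $\kappa$.*

The idea is to treat commodities $3,\dots,n$ as one composite commodity. Write $\bar\pi=(\pi_3,\dots,\pi_n)$, and call $\pi$ *normalized* if these coordinates sum to one. Part (a) of the next lemma is the three-commodity observation of Kehoe and Mas-Colell [11]. Part (b) is the quantitative form that we need.

**Lemma 2.** *Let $\pi,\pi'$ be normalized, put $\Delta\pi=\pi'-\pi$, and let $t$ be the median of $\pi_1/\pi_1'$, $\pi_2/\pi_2'$ and $1$.*

*(a) Under gross substitutability, if $\pi\ne\pi'$ and $\bar\pi=\bar\pi'$, then $t\,\pi'\cdot z(\pi)+\pi\cdot z(\pi')>0$.*

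*(b) If (1) holds and all coordinates lie in $[c,1/c]$, then*
$$t\,\pi'\cdot z(\pi)+\pi\cdot z(\pi')\ge\mu|\Delta\pi|^2-L|\Delta\pi||\Delta\bar\pi|,\qquad|t-1|\le L|\Delta\pi|,$$
*where $\mu,L>0$ depend only on $n,\kappa,c$.*

*Proof.* For any positive $q$ put
$$W(q)=(q-\pi)\cdot\big(z(\pi)-z(q)\big)=q\cdot z(\pi)+\pi\cdot z(q).$$
We must estimate $W(t\pi')$. Consider first $q=t(\pi_1',\pi_2',\bar\pi)$. By the choice of $t$, each ratio $q_i/\pi_i$ equals the largest ratio $\tau_+\ge1$, the smallest ratio $\tau_-\le1$, or $1$.

Suppose $\tau_+>\tau_-$. If commodity $i$ has ratio $\tau_+$, comparison of $q/\tau_+$ with $\pi$ gives $z_i(q)<z_i(\pi)$. If it has ratio $\tau_-$, comparison of $q/\tau_-$ with $\pi$ gives $z_i(q)>z_i(\pi)$. Thus $W(q)>0$, which proves (a).

Under (1), these comparisons give $\pi_i|z_i(q)-z_i(\pi)|\ge(c/\kappa)(1-\tau_-/\tau_+)$ in both cases. Hence
$$W(q)\ge\frac c\kappa\,\frac{(\tau_+-\tau_-)^2}{\tau_+}\ge\mu\big(|\Delta\pi|^2-|\Delta\bar\pi|^2\big).$$
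Here we used $\tau_+-\tau_-\ge t\,|\pi'_i/\pi_i-1|$ for $i=1,2$, together with $t\ge c^2$ and $\tau_+\le c^{-4}$. The estimate is trivial if $\tau_+=\tau_-$.

The functions $Z_i=\pi_iz_i$ sum to zero. By (1), therefore, $Z_i$ falls with its own price at a rate of at most $(n-1)\kappa$. Also $Z_i(\pi)=Z_i(2\pi)-Z_i(\pi)$. So on each compact box of positive prices, $z$ is bounded and Lipschitz, with constants depending only on $n$, $\kappa$ and the box.

Clearly $|t-1|=O(|\Delta\pi|)$. When $q$ is replaced by $t\pi'$, both factors in $W$ remain $O(|\Delta\pi|)$ and change by $O(|\Delta\bar\pi|)$. Since $|\Delta\bar\pi|\le|\Delta\pi|$, part (b) follows. ∎

For the rest of this section the economy is $\kappa$-uniform, and constants depend only on $n$ and $\kappa$.

We first dispose of the boundary of $S$. Passing from $\pi\in S$ to $2\pi$ one coordinate at a time gives $Z_i(\pi)\ge(1-\pi_i)/\kappa-(n-1)\kappa\pi_i$. Hence $z_i(\pi)\ge1/(\kappa\pi_i)-n\kappa$.

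Let $\pi^\circ\in K$ have all coordinates at least $1/\kappa$, and put $c=1/(\kappa^2(n\kappa+2))$. Then $\pi^\circ\cdot z(\pi)\ge2$ whenever some $\pi_i\le c$. Let $K'$ be the part of $K$ in which all coordinates are at least $c$. Suppose that
$$\pi\in K',\qquad|z(\pi)-\zeta|\le1,\qquad\pi\cdot\zeta=0,\qquad q\cdot\zeta\le0\ \text{ for all }q\in K'.\tag{9}$$
Then $\pi^\circ\cdot z(\pi)\le1$, so all $\pi_i>c$. By convexity $q\cdot\zeta\le0$ throughout $K$, and hence on the polar cone of $Y$, which is generated by the closure of $K$. Thus (9) implies $\zeta\in Y$.

Now rescale the members of $K'$ to be normalized. They form a compact convex set, still called $K'$, with coordinates in $[c,1/c]$. Its projection $\Omega=\{\bar\pi:\pi\in K'\}$ lies in a simplex of dimension $n-3$.

Imposing $\bar\pi=\omega$ exactly could make the solution depend badly on $\omega$ near the boundary of $\Omega$. We use instead the barrier
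$$\varphi(x)=-\beta\sum_{i=3}^n\big[\log(R-x_i)+\log(R+x_i)\big],$$
taken to be infinite unless all $|x_i|<R$. For $\omega\in\Omega$, call $\pi\in K'$ a *solution for $(z,\omega)$* if it maximizes $z(\pi)\cdot q-\varphi(\bar q-\omega)$ over $q\in K'$.

The set of maximizers is nonempty and convex, and has a closed graph as $\pi$ varies. So a solution exists by Kakutani's theorem. With $x=\bar\pi-\omega$ and $g=\nabla\varphi(x)$, it satisfies
$$z(\pi)\cdot q\le g\cdot(\bar q-\bar\pi)\qquad(q\in K').\tag{10}$$
Taking $\bar q=\omega$ shows that $g\cdot x=\sum_i2\beta x_i^2/(R^2-x_i^2)$ is bounded by a constant. Thus $x$ stays in a smaller closed cube, determined by $n,\kappa,\beta,R$, on which $\nabla\varphi$ is bounded and Lipschitz.

**Lemma 3.** *The numbers $\beta,R$ can be chosen, depending only on $n$ and $\kappa$, with the following property. If $z,z'$ satisfy (1), and $\pi,\pi'$ are solutions for $(z,\omega)$ and $(z',\omega')$, then*
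$$|\pi-\pi'|\le C\big(|\omega-\omega'|+|z(\pi)-z'(\pi)|\big).$$

*Proof.* Let $E=|z(\pi)-z'(\pi)|$, and let $\Delta$ denote a primed quantity minus the unprimed one. By (10) and Walras's law,
$$z'(\pi)\cdot\pi'\le g\cdot\Delta\bar\pi+E|\Delta\pi|,\qquad z'(\pi')\cdot\pi\le-g'\cdot\Delta\bar\pi+E|\Delta\pi|.$$
This pair of inequalities is symmetric in the two points, and exchanging the points inverts the median $t$. We may therefore assume $t\ge1$. Lemma 2(b), applied to $z'$, gives
$$\mu|\Delta\pi|^2-L|\Delta\pi||\Delta\bar\pi|\le(tg-g')\cdot\Delta\bar\pi+(t+1)E|\Delta\pi|.\tag{11}$$

Put $s=2t-1$, so that $1\le\sqrt s\le t$ and $tg-g'=\frac12(g-g')+\frac12(sg-g')$. The Hessian of $\varphi$ is at least $(2\beta/R^2)I$, and so
$$\tfrac12(g-g')\cdot\Delta x\le-(\beta/R^2)|\Delta x|^2 .$$
Let $\theta$ run over the $2(n-2)$ positive ratios $(R\pm x_i')/(R\pm x_i)$. Direct calculation and the inequality $s\theta+1/\theta\ge2\sqrt s$ give
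$$\tfrac12(sg-g')\cdot\Delta x=\frac\beta2\sum_\theta\Big(s+1-s\theta-\frac1\theta\Big)\le n\beta(\sqrt s-1)^2\le n\beta L^2|\Delta\pi|^2 .$$

Choose $\beta=\mu/(4nL^2)$, and then $R$ so that $\beta/R^2=1+L^2/\mu$. Substitute $\Delta\bar\pi=\Delta x+\Delta\omega$ in (11), and use
$$L|\Delta\pi||\Delta x|\le\frac\mu4|\Delta\pi|^2+\frac{L^2}\mu|\Delta x|^2,\qquad|tg-g'|=O(|\Delta\pi|+|\Delta x|).$$
The result is
$$\frac\mu2|\Delta\pi|^2+|\Delta x|^2\le O\big((|\Delta\pi|+|\Delta x|)(|\Delta\omega|+E)\big),$$
which implies the lemma. ∎

In particular, the solution $\pi(\omega)$ for the true demand is unique and is Lipschitz in $\omega$.

*Proof of Theorem 2.* Suppose that we know a point within distance $\eta$ of $\pi(\omega)$. Evaluate $z$ on a $\theta\eta$-net of the part of $K'$ within $\eta$ of that point, where $\theta$ is a small constant. This takes $O(1)$ evaluations.

Select any excess demand function $z'$ that satisfies (1) and agrees with the answers; the true one is a candidate. It differs from $z$ by $O(\theta\eta)$ at $\pi(\omega)$. By Lemma 3, its solution is within $\eta/2$ of $\pi(\omega)$ if $\theta$ is small enough. Thus the error can be halved with a bounded number of evaluations.

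The remaining problem, in $d=n-3\ge2$ variables, is solved by bisection in the manner of [8] and [3]. Place the simplex containing $\Omega$ in the interior of a fixed $d$-dimensional cube. Divide each side into $N$ parts, where $N$ is a power of two. Let $\hat\omega$ be the point of $\Omega$ nearest to $\omega$.

To *visit* a grid point $\omega$ is to find a vector $q(\omega)\in K'$ within $1/N$ of $\pi(\hat\omega)$, and to record $F(\omega)=\omega-\bar q(\omega)$. The first visit costs $O(\log N)$ evaluations. By Lemma 3, a visit to a neighbor of a visited point costs $O(1)$. Extend $F$ multilinearly to each face of a grid cell whose vertices have been visited.

Begin by visiting the boundary of the cube. There $F(\omega)$ is $\omega$ minus a point of $\Omega$, so it does not vanish and has degree one. Cut the current box across a longest side and visit the cut. If $F$ vanishes on the cut, stop. Otherwise one of the halves has nonzero boundary degree, and we retain it. If a single cell is reached, $F$ vanishes in that cell.

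The boundary grid is connected, and each cut is connected and meets points already visited. So every visit after the first can be made from a neighbor. The number of visits, and hence of evaluations, is
$$O\Big(\sum_{j=0}^{\log_2N}(N/2^j)^{d-1}\Big)=O(N^{n-4}).$$

We end with a face on which $F$ has a zero. Its values at the vertices differ by $O(1/N)$, so $F(\omega)=O(1/N)$ at a vertex $\omega$. Put $\pi=\pi(\hat\omega)$. Then $|\hat\omega-\bar\pi|\le|\omega-\bar\pi|=O(1/N)$, and so $g=O(1/N)$ in (10). For large $N$, the vector
$$\zeta=z(\pi)-\big(0,\,0,\,g-(g\cdot\bar\pi)\mathbf 1\big)$$
satisfies (9). Thus $\zeta\in Y$, $\pi\cdot\zeta=0$, and $|z(\pi)-\zeta|=O(1/N)$.

Finally, evaluate $z(q(\omega))$. Select any $\pi'\in K'$ and $\zeta'\in Y$ with
$$\pi'\cdot\zeta'=0,\qquad|\pi'-q(\omega)|\le1/N,\qquad|\zeta'-z(q(\omega))|\le C/N.$$
We have just shown that such a pair exists for a suitable constant $C$. After rescaling the prices, it is an $O(1/N)$-equilibrium. Take $N$ of order $1/\varepsilon$. ∎

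The selections in this proof require no evaluations of demand. No claim is made about their arithmetical cost.

## 5. Three Examples

We now fix $\rho$ and make particular choices of $G$. Constants may depend on $\rho$, which itself depends only on $n$ and $d$.

The first example shows that Theorem 2 cannot be improved. It uses the following result of Chen and Teng [4, Theorem 2.2]. Fix $d\ge2$. Consider labelings $\ell$ of the grid $\{1,\dots,N\}^d$ by the vectors $0,\pm e_1,\dots,\pm e_d$ with two properties: $j+\ell(j)$ is always in the grid, and no two vertices of a unit cell have opposite nonzero labels. Every such labeling has a zero. Any randomized algorithm that finds one inspects an expected number $\Omega(N^{d-1})$ of labels in the worst case.

**Theorem 3.** *Let $2\le d\le n-3$, let $\kappa$ be sufficiently large in terms of $n$, and let $\eta=\varepsilon+\sqrt\delta>0$ be small. There is a technology with one produced commodity for which any randomized algorithm that always finds an $(\varepsilon,\delta)$-equilibrium of a $\kappa$-uniform economy needs an expected number $\Omega(\eta^{-(d-1)})$ of evaluations in the worst case. The technology can be the fixed cone $Y_0$, or a finite one with $O(\eta^{-\lceil d/(n-1-d)\rceil})$ activities.*

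*Proof.* Place the grid evenly in $X$, with spacing $\sigma=2/(N-1)$. Let $G$ be $\sigma$ times the multilinear interpolation of $\ell$, extended outside $X$ by its value at the nearest point. For $x\in X$, the point $x+G(x)$ is a convex combination of grid points. The length of $G$ and of each of its partial derivatives is at most $2$. Hence $G$ is admissible.

Opposite labels do not meet in a cell, so $\sum_k|G_k|=\sigma$ throughout any cell without a zero label. Take $h=0$ or $h=\rho/\lceil1/\eta\rceil$. Theorem 1 gives $|G(x(\pi))|=O(\eta)$ at any $(\varepsilon,\delta)$-equilibrium.

If $N$ is the integer part of a sufficiently small multiple of $1/\eta$, a cell containing $x(\pi)$ must therefore have a zero label. That label is found by $2^d$ inspections, and each evaluation of demand is simulated by at most $2^d$ inspections. The bound of Chen and Teng applies. ∎

The case $d=n-3$, $\delta=0$ matches Theorem 2. Other values of $d$ give nearly as much with far fewer activities. For twenty commodities, the size to which Scarf looked forward, and $\delta=0$, the orders of magnitude are as follows.

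| $d$ | Activities used | Evaluations required |
|---|---|---|
| 17 | $\varepsilon^{-9}$ | $\varepsilon^{-16}$ |
| 16 | $\varepsilon^{-6}$ | $\varepsilon^{-15}$ |
| 15 | $\varepsilon^{-4}$ | $\varepsilon^{-14}$ |
| 14 | $\varepsilon^{-3}$ | $\varepsilon^{-13}$ |
| 12 | $\varepsilon^{-2}$ | $\varepsilon^{-11}$ |

The second example concerns exact equilibria, and involves no notion of approximation.

**Theorem 4.** *Let $n\ge4$. A nonempty compact metric space is homeomorphic to the set of equilibrium prices of an $n$-commodity economy with gross substitutability, and a technology that need not be finite, if and only if it embeds in $\mathbb R^{n-3}$. All such spaces occur with infinitely differentiable demand and one and the same technology, having a single output.*

*Proof.* If $\pi$ and $\pi'$ are equilibrium prices, then $\pi'\cdot z(\pi)\le0$ and $\pi\cdot z(\pi')\le0$. By Lemma 2(a), distinct normalized equilibrium prices have distinct $\bar\pi$. So the equilibrium set maps continuously and injectively into a simplex of dimension $n-3$. If the set is compact, this map is an embedding.

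Conversely, take $d=n-3$, place the given space as a subset $\Lambda$ of $X$, and choose $x_0\in\Lambda$. Every closed subset of $\mathbb R^d$ is the zero set of a smooth nonnegative function. Multiplying by a cutoff, we obtain a smooth, compactly supported $\theta\ge0$ whose zeros in $X$ are exactly $\Lambda$. A small positive multiple of $\theta(x)(x_0-x)$ is admissible and has zero set $\Lambda$ in $X$. Apply Theorem 1(b). ∎

Thus a Cantor set of equilibrium prices is possible with four commodities. A circle requires five, and a nonplanar graph requires six. With six, every finite graph occurs.

The last example concerns the object that Scarf's algorithm actually computes. His price list consists of the vectors in $S$ with denominator $D$. A price vector in $K$ is assigned its demand vector. Any other is assigned the negative of a most profitable activity. His theorem produces a *primitive set* whose columns, possibly including slack columns, have $w$ as a nonnegative combination. Call such a set *terminal*.

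We need only two properties of a primitive set. Its price vectors are within $O(1/D)$ of each other, and their $i$th coordinates are $O(1/D)$ if the $i$th slack is present. Both hold because the subsimplex generated by the set has no grid point in its interior.

**Theorem 5.** *Let $n\ge5$, and let $\kappa$ be sufficiently large in terms of $n$. For every large $D$ there is a list of $O(D^{\lceil(n-3)/2\rceil})$ activities, with one produced commodity, for which any randomized algorithm that always finds a terminal primitive set of a $\kappa$-uniform economy needs an expected number $\Omega(D^{n-4})$ of evaluations in the worst case.*

*Proof.* Take $d=n-3$ and $h=\rho/D$, and write $\eta=1/D$. It suffices to show that $G(x(\pi))=O(\eta)$ at one, and hence at every, price vector of a terminal set. The proof of Theorem 3 then applies.

A terminal set gives an equation
$$\sum_j\nu_j\,\xi(\pi^j)=w+\zeta,\qquad\nu_j\ge0,\quad\pi^j\in K.$$
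Here $\zeta$ is a nonnegative combination of the disposals corresponding to its slacks, and of activities with largest, and positive, profit at its other prices.

The left side is nonnegative, so the activity levels and the vectors $\nu_j\xi(\pi^j)$ are bounded. At any price $\pi$ of the set we consequently have $\pi\cdot\zeta\ge-O(\eta)$. This excludes $\zeta=-w$, so some $\nu_j$ is positive.

Let $\pi$ be the $\pi^j$ with the largest weight. As $\pi\in K$, we have $\pi\cdot\zeta=O(\eta)$. Multiplying the equation by $\pi$ and using Walras's law gives $\sum_j\nu_j=1+O(\eta)$. In particular $\xi(\pi)$ is bounded, which keeps $\pi$ away from the boundary of $S$. Demand is Lipschitz there, and so $z(\pi)-\zeta=O(\eta)$.

Thus $(\pi,\zeta)$ is an $(O(\eta),O(\eta))$-equilibrium, and Steps 1 and 2 of Theorem 1 apply. For large $D$, only main activities are used and (6) holds. By our choice of a small $\rho$, we may also assume $|y_k|+2d\rho^2\le\gamma/2$.

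The ratio $\bar v_k=P_k(\zeta)/Q_{\alpha(k)}(\zeta)$ is a weighted mean of the numbers $v_k$ in the activities used from group $\alpha(k)$. By (6),
$$\bar v_k=y_k+\rho^2G_k(y/\rho)+O(\eta).\tag{12}$$
Each such $v_k$ attains the maximum defining $f(t)$ at some $t$ with $|t-y_k|<C\eta$. For $t>\rho$ the only maximizer is $\gamma$. For $t<\rho$ every maximizer is at most $\max(t,-\rho)+h$.

If $y_k\ge\rho+C\eta$, then $\bar v_k=\gamma$, contradicting (12). The opposite side is symmetric. With $x=x(\pi)$ we therefore have $y=\rho x+O(\eta)$, and
$$\bar v_k=\rho x_k+\rho^2G_k(x)+O(\eta).$$
If $y_k\le\rho-C\eta$, then $\bar v_k\le\rho x_k+O(\eta)$, so $G_k(x)\le O(\eta)$. If $y_k>\rho-C\eta$, admissibility gives $G_k(x)\le1-x_k=O(\eta)$. By symmetry $G_k(x)\ge-O(\eta)$ as well. ∎

The price list has of the order of $D^{n-1}$ members. On these economies, no change of pivot rule, and no other way of locating a terminal set, can reduce the number of demand evaluations below that figure by more than a factor of order $D^3$.
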